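# Beyond Conic Multi-Task Learning: The Sample Complexity of the Pareto Front for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task Learning, Statistical Learning Theory, Sample Complexity, Multi-objective Optimization, Voting Rules

## Abstract

Conic Multi-task Learning (MTL) minimizes a weighted sum of task losses, and so reaches only the convex part of the Pareto Front. We ask how many examples any method needs to match an arbitrary point of the front, exactly or approximately, with one deterministic predictor. We answer this for every finite loss and every approximation factor. For $T$ tasks, fixed small accuracy, and dimension $T^2\le d\le T^{O(1)}$, the sample complexity is either $dT^{1/s+o(1)}$ for a positive integer $s$, or at most $dT^{o(1)}$. Here $s$ is the smallest number of faulty voters that no voting rule for the loss can tolerate. For the 0-1 loss, the exponent drops from $1$ to $1/2,1/3,1/4,\dots$ as the approximation factor reaches $5/3,9/5,13/7,\dots$. For the top-$k$ loss with $k\ge2$, it jumps from $1$ to $0$ at factor $2$, although pointwise rounding of a conic solution loses a factor $k+1$. For the 0-1 loss we also treat $d<T^2$. When $d\le T$, every factor below $2$ costs essentially as much as learning the tasks separately.

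## 1 Introduction

MTL aims to let several tasks share the cost of learning. Given task risks $R_1,\dots,R_T$ and a class $\mathcal H$, Li, Georgiopoulos and Anagnostopoulos [1] proposed replacing the average risk by

$$\min_{h\in\mathcal H}\ \sum_{t=1}^T\lambda_tR_t(h),\qquad \lambda_t>0. \tag{1}$$

They called this *Conic MTL*. Their motivation was that averaging selects one point of the Pareto Front of $(R_1,\dots,R_T)$, while another point may be preferable. As they note, Problem (1) only reaches the convex part of the front. This leaves a basic question: how much of the benefit of sharing survives when the learner must match an arbitrary point?

Much has since been learned under the name *multi-distribution learning* [2, 3, 4, 5]. For binary classes of VC dimension $d$, Zhang et al. [6] attain the best worst-task risk within $\varepsilon$ from $\tilde O((d+T)/\varepsilon^2)$ examples. Peng [7] independently obtained a slightly weaker bound. The algorithm of [6] solves a sequence of problems of the form (1) and returns a *random mixture* of their solutions. The same paper shows that returning a member of $\mathcal H$ can require $\Omega(dT/\varepsilon^2)$ examples.

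Between these options lies the usual goal of a deterministic predictor, not necessarily in $\mathcal H$. Majority voting provides one at the price of a factor $2$ in the error; see also [3]. Larsen, Montasser and Zhivotovskiy [8] showed that lossless derandomization is computationally hard in general, and possible when the tasks have the same conditional label distributions. They left open whether a sample-efficient deterministic learner exists. Statistical separations have recently been found in two neighboring problems: multi-distribution learning with bounded label noise [9] and deterministic calibrated multiaccuracy [10].

We give a classification that covers all finite losses. The factor by which $T$ tasks multiply the cost of the dimension is always one of

$$T,\quad T^{1/2},\quad T^{1/3},\quad\dots\quad\text{or at most }T^{o(1)},$$

up to subpolynomial terms. Which case occurs is decided by a property of voting rules that involves no data and no hypothesis class. One algorithm, supplied with the right rule, attains the optimal exponent for every loss. As a special case, the question of [8] has a negative answer.

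Several ingredients have precedents. Treating heavy and light inputs separately comes from [8]. Hiding one solvable subproblem among many is the idea behind the lower bound of [6]. Doubling the weight of violated constraints is due to Clarkson [11]. Our voting rules are analogues of the polymorphisms of promise constraint satisfaction [12], and the argument about small winning sets in Theorem 4(d) follows Austrin, Guruswami and Håstad [13]. Lemma 2 is an energy-increment argument in the spirit of the local-to-global theorem of Barto and Kozik [14]. The fault-tolerance condition, and the proof that it is both sufficient and necessary, are to our knowledge new.

Section 2 states the classification and its lower bound. Section 3 gives the algorithm, Section 4 evaluates the exponent for common losses, and Section 5 concludes. All proofs are in the Supplementary Material.

We write $[r]=\{1,\dots,r\}$, and $\Delta(S)$ for the distributions on $S$. Losses extend linearly to distributions over predictions. The notation $\tilde O$ hides polylogarithmic factors, and $1/\infty=0$.

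## 2 Sample Complexity Bound

Fix finite sets $\mathcal Y,\mathcal Y',\mathcal Z$, a *benchmark loss* $\ell:\mathcal Y\times\mathcal Z\to[0,1]$ and an *output loss* $\ell':\mathcal Y'\times\mathcal Z\to[0,1]$. We assume that every $y\in\mathcal Y$ has some $y'\in\mathcal Y'$ with $\ell'(y',\cdot)\le\ell(y,\cdot)$. Approximation within a *factor* $\alpha\ge1$ is the case $\mathcal Y'=\mathcal Y$, $\ell'=\ell/\alpha$. Other pairs describe surrogate losses or list prediction.

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension at most $d$. This is the VC dimension for binary classes, and it never exceeds $\log_2|\mathcal H|$. Task $t$ is an unknown distribution $P_t$ on $\mathcal X\times\mathcal Z$. Put

$$R_t(h)=E_{P_t}\ell(h(x),z),\qquad R'_t(f)=E_{P_t}\ell'(f(x),z).$$

The learner receives *targets* $a_1,\dots,a_T$ that are *attainable*, meaning that some $h^*\in\mathcal H$ has $R_t(h^*)\le a_t$ for all $t$. Every point of the Pareto Front qualifies. The learner may randomize, and it chooses adaptively which task to sample. With probability at least $2/3$, it must return a function $f:\mathcal X\to\mathcal Y'$ such that

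$$R'_t(f)\le a_t+\varepsilon\qquad\text{for all }t. \tag{2}$$

We say that $f$ *passes* task $t$ if the $t$-th inequality holds. Let $n_\varepsilon(d,T)$ be the least total number of examples that suffices for every such class. The learner knows the class and has unlimited computation.

A *voting rule* with $r$ voters is a pair of maps $F:\mathcal Y^r\to\mathcal Y'$ and $\varphi:\mathcal Y^r\to\Delta(\mathcal Y')$. Write $\ell_*(z)=\min_y\ell(y,z)$.

**Definition 1.** A rule *tolerates $j$ faults at accuracy $\varepsilon$* if, for every $\Gamma\subseteq[r]$ with $|\Gamma|\le j$, there are weights $q\in\Delta([r])$ such that, for all $\boldsymbol y\in\mathcal Y^r$ and $z\in\mathcal Z$,

$$\ell'(F(\boldsymbol y),z)\le\sum_{i}q_i\ell(y_i,z)+\varepsilon, \tag{3}$$

$$\ell'(\varphi(\boldsymbol y),z)\le\sum_{i\notin\Gamma}q_i\ell(y_i,z)+q(\Gamma)\ell_*(z)+\varepsilon. \tag{4}$$

The *fault number* $s(\varepsilon)$ is the least $j$ that no rule tolerates, whatever its number of voters. If there is no such $j$, then $s(\varepsilon)=\infty$.

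Thus the deterministic part must match a weighted average of the voters. The randomized part must match the same average after the faulty voters are credited with the best possible predictions.

Our assumption on the losses gives $s(\varepsilon)\ge1$. The function $s(\cdot)$ is nondecreasing, so it takes a constant value $s_0$ for all sufficiently small $\varepsilon>0$. The following is our main result.

**Theorem 1.** *Fix $\ell,\ell'$ and an $\varepsilon>0$ at which $1/s(\cdot)$ is continuous. This includes all sufficiently small $\varepsilon$ and excludes at most countably many. Let $T\to\infty$ with $T^2\le d\le T^{O(1)}$. If $s(\varepsilon)<\infty$, then*

$$n_\varepsilon(d,T)=d\,T^{1/s(\varepsilon)+o(1)}.$$

*If $s(\varepsilon)=\infty$, then $n_\varepsilon(d,T)\le d\,T^{o(1)}$.*

The harder half says that no learner can improve on voting.

**Theorem 2.** *Let $\varepsilon,\gamma,\delta>0$ and suppose that $s(\varepsilon+\gamma)\le s<\infty$ and $\delta<1/s$. There are constants $c,C>0$, independent of $d$ and $T$, such that*

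$$n_\varepsilon(d,T)\ge c\,d\,T^{1/s-\delta}\qquad\text{whenever }T\ge C\text{ and }d\ge C\log T.$$

The proof hides the good hypothesis among $K$ candidates, each of which takes about $d$ examples to check. A predictor that succeeds without identifying the right candidate would yield a rule tolerating $s$ faults. With an unlimited number of tasks, this follows from duality. The difficulty is to force it with barely more than $K^s$ tasks.

Known, unequal targets are not the source of the hardness. Suppose that $\ell(y_0,z_0)=0$ for some pair, and that $a_t,\varepsilon\le1$. Add an input $x_0$ on which all hypotheses predict $y_0$. Give $P_t$ weight $\varepsilon/(2a_t+\varepsilon)$ and put the remaining weight on $(x_0,z_0)$. The common target $\varepsilon/2$ is then attainable, and meeting it within $\varepsilon^2/6$ implies (2). Hence, for small $\varepsilon$, our lower bounds also hold for the worst-task objective of [6, 8].

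## 3 A New MTL Algorithm

Fix a rule $(F,\varphi)$ with $r$ voters that tolerates $s-1$ faults at accuracy $\varepsilon$, and fix $\gamma\in(0,1)$. The algorithm emphasizes a task by giving it more examples. Its parameters $n_0$ and $M$ are specified in the proof.

1. Draw $\tilde O(1/\gamma^2)$ examples from each task, and let $A$ be the set of inputs seen. Then draw $n_0$ fresh training examples from each task.
2. Repeat the following for $M$ rounds.
   - Choose $h\in\mathcal H$ whose training loss on every task $t$ is at most $a_t+\gamma$.
   - Estimate each $R_t(h)$ within $\gamma$ on fresh examples. *Flag* task $t$ if its estimate exceeds $a_t+3\gamma$.
   - Double the training set of every flagged task.
3. Select $r$ rounds, with repetition allowed, so that each task is flagged in at most $s-1$ of them. Let $\boldsymbol y(x)$ list the predictions of their hypotheses at $x$.
4. For $x\in A$, set $f(x)=F(\boldsymbol y(x))$. For each $x\notin A$, draw $f(x)$ from $\varphi(\boldsymbol y(x))$, independently and once and for all.

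A hypothesis flagged on task $t$ acts as a faulty voter for that task. It can still be trusted on $A$, since $A$ is small. Outside $A$, every input has small probability, so the random choices average out.

**Theorem 3.** *For every integer $1\le s\le s(\varepsilon)$ and every $\gamma\in(0,1)$,*

$$n_{\varepsilon+5\gamma}(d,T)=\tilde O\!\left(\frac{d\,T^{1/s}}{\gamma^2}+\frac{T^2}{\gamma^4}\right).$$

*The hidden constant depends only on the losses, $\varepsilon$ and $s$.*

## 4 Applications

### 4.1 Fault Numbers of Common Losses

A *rounding map* is a function $\rho:\Delta(\mathcal Y)\to\mathcal Y'$ with $\ell'(\rho(p),z)\le\ell(p,z)$ for all $p$ and $z$. It turns a mixture of conic solutions into a deterministic predictor, one input at a time. For the *top-$k$ loss*, a prediction is a set $y$ of $k$ labels and $\ell(y,z)=\mathbf 1[z\notin y]$.

**Theorem 4.** *The fault number $s_0$ has the following values.*

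| | Problem | $s_0$ |
|---|---|---|
| (a) | Any pair of losses with a rounding map | $\infty$ |
| (b) | Any loss, factor $\alpha\ge2$ | $\infty$ |
| (c) | Any loss for which no prediction is optimal for all labels, factor $1$ | $1$ |
| (d) | 0-1 loss with at least two classes, factor $\alpha<2$ | least $s$ with $\alpha<2-\frac1{2s+1}$ |
| (e) | Top-$k$ loss with $2\le k<\lvert\mathcal Z\rvert$, factor $\alpha<2$ | $1$ |
| (f) | $\ell$ the 0-1 loss and $\ell'$ the top-$k$ loss, $k<\lvert\mathcal Z\rvert$ | $k$ |

Rows (d) and (f) show that every exponent $1/s$ occurs.

Row (b) shows that a learner can do much better than rounding. For the top-$k$ loss, a rounding map requires $\alpha\ge k+1$, as the uniform distribution over the $k$-subsets of $k+1$ labels shows. Our algorithm attains factor $2$ with $\tilde O(dT^{\delta}+T^2)$ examples for any $\delta>0$.

### 4.2 Many Tasks

The term $T^2$ in Theorem 3 cannot be improved in general.

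**Theorem 5.** *Consider the 0-1 loss with factor $1\le\alpha<2$, and let $0<\varepsilon<(1/\alpha-1/2)/3$. There is a constant $C$ such that*

$$n_\varepsilon(d,T)\ge\frac{T\min\{d,T\}}{(\log T)^{C}}\qquad\text{whenever }T\ge C\text{ and }d\ge(\log T)^C.$$

Uniform convergence on each task always gives $n_\varepsilon=\tilde O(dT/\varepsilon^2)$. Combining this with Theorems 2–5 settles the 0-1 loss. For $\alpha<2$, small fixed $\varepsilon$, and $(\log T)^C\le d\le T^{O(1)}$,

$$n_\varepsilon(d,T)=\big(d\,T^{1/s_0}+T\min\{d,T\}\big)\,T^{o(1)}.$$

For binary classification, factor $2$ needs only $\tilde O((d+T)/\varepsilon^2)$ examples: apply [6] to the losses shifted by $a_t$, and take a majority vote. Thus Conic MTL followed by majority voting has the best factor available to any learner with near-linear sample size.

## 5 Conclusions

For every finite loss, the cost of matching a point of the Pareto Front is governed by the number of faults that a voting rule can tolerate. Conic combinations with rounding give the optimal factor at near-linear sample size for binary classification. For top-$k$ classification in high dimension, they can be improved substantially.

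The bounds are worst-case over classes, and they are tight for fixed $\varepsilon$ up to factors $T^{o(1)}$. The lower bounds concern one predictor shared by tasks that may label an input differently. We make no claim of computational efficiency. For general losses, the range $d<T^2$ is not fully determined.

## References

1. C. Li, M. Georgiopoulos, G. C. Anagnostopoulos. Conic multi-task classification. ECML PKDD, 2014.
2. A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
3. H. Nguyen, L. Zakynthinou. Improved algorithms for collaborative PAC learning. NeurIPS, 2018.
4. N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
5. P. Awasthi, N. Haghtalab, E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. COLT, 2023.
6. Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024. arXiv:2312.05134.
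7. B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.
8. K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS, 2024. arXiv:2409.17567.
9. R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
10. J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
11. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
12. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. J. ACM, 2021.
13. P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. SIAM J. Comput., 2017.
14. L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA, 2022. arXiv:2107.09423.
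15. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Supplementary Material

We first prove Theorem 3. We then give two lemmas used in both lower bounds, and prove Theorems 2, 1, 4 and 5.

### Proof to Theorem 3

We use five events, each failing with probability at most $1/20$. The algorithm halts arbitrarily if a step is impossible or its sample budget is exceeded.

*Heavy inputs.* Put $\iota=\gamma^2/\ln(20T)$, and form $A$ from $\lceil\iota^{-1}\ln(20T/\iota)\rceil$ examples per task. Each task has at most $1/\iota$ inputs of probability at least $\iota$. The first event is that $A$ contains all of them. Note that $|A|=\tilde O(T/\gamma^2)$.

*Losses on $A$.* Define

$$R_t^A(h)=E_{P_t}\big[\ell(h(x),z)\mathbf 1[x\in A]+\ell_*(z)\mathbf 1[x\notin A]\big].$$

There are at most $|\mathcal Y|^{|A|}$ integrands, and each is pointwise at most the loss of $h$. By Hoeffding's inequality and a union bound, some $n_0=\tilde O(T/\gamma^4)$ gives the second event: for all $t$ and all training sizes $n\ge n_0$, every $R_t^A(h)$, and also $R_t(h^*)$, is within $\gamma$ of its empirical value. Then $h^*$ is feasible in every round, and every chosen hypothesis satisfies

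$$R_t^A(h)\le a_t+2\gamma\qquad\text{for all }t. \tag{5}$$

*Flags.* The third event is that all estimates in Step 2 are accurate. This needs $O(\log(2MT)/\gamma^2)$ examples per task and round. A flagged task then has $R_t(h)>a_t+2\gamma$, and an unflagged task has $R_t(h)\le a_t+4\gamma$.

*Growth of the training sets.* Regard the training examples of each task as an infinite sequence drawn in advance. Let $\hat R_{t,n}$ be the empirical risk on its first $n$ terms. The fourth event is that, for all nonnegative integers $n_1,\dots,n_T$ with sum $n\ge1$ and all $h$,

$$\sum_{t:n_t>0}n_t\big(R_t(h)-\hat R_{t,n_t}(h)\big)\le C\sqrt{n(d+T)\ln(2n)}. \tag{6}$$

To see this, recall that $\mathcal H$ has at most $(n|\mathcal Y|^2)^d$ restrictions to $n$ inputs, by Natarajan's lemma [15]. For a fixed vector $(n_t)$, symmetrization and Massart's lemma bound the expected supremum by $O(\sqrt{nd\ln(2n)})$. Apply McDiarmid's inequality with failure probability $(n+1)^{-T-2}/20$. Then sum over the at most $(n+1)^T$ vectors with sum $n$, and over $n$.

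Apply (6) to the tasks flagged in one round. Its left side exceeds $\gamma n$, so their training sets have total size at most some $\bar n=\tilde O((d+T)/\gamma^2)$. Hence each round adds at most $\bar n$ training examples. Also, since a flag doubles a training set, each task is flagged at most $\nu=1+\log_2\bar n$ times.

Take $M=\lceil2r\nu T^{1/s}\rceil$. For $r$ independent uniform rounds, the probability that some task is flagged in at least $s$ of them is at most $T(r\nu/M)^s<1$. So Step 3 is possible.

*The output.* Fix $t$, let $\Gamma$ be the voters flagged on $t$, and take $q$ from Definition 1. Use (3) on $A$ and (4) outside $A$. In expectation over Step 4, by (5),

$$E\,R'_t(f)\le\sum_{i\notin\Gamma}q_iR_t(h_i)+\sum_{i\in\Gamma}q_iR_t^A(h_i)+\varepsilon\le a_t+\varepsilon+4\gamma.$$

Since $\sum_{x\notin A}P_t(x)^2\le\iota$, Hoeffding's inequality shows that $R'_t(f)$ exceeds its mean by more than $\gamma$ with probability at most $1/(20T)$. The fifth event is that this happens for no task.

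The total number of examples is $Tn_0+M\bar n+\tilde O(MT/\gamma^2)$, which is the stated bound. ∎

### Two Lemmas

The first lemma gives the cost of finding a hidden candidate. An *instance* is a list of task distributions.

**Lemma 1.** *Fix a class, targets, and a set $U$ of $K\ge10s$ candidates. Assign to each task at most $s$ candidates, called its owners. Suppose there are a random null instance and, for each $u\in U$, a random planted instance with the following properties.*

1. *The targets are attainable in every planted instance.*
2. *With probability at least $0.9$, no predictor passes all tasks of the null instance.*
3. *For each $u$ and each learner, the null and planted runs can be coupled so that the tasks not owned by $u$ are identical and, with probability at least $0.9$, the runs agree until the $(D+1)$-st request to tasks owned by $u$.*

*Then every successful learner needs at least $KD/(3s)$ examples.*

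*Proof.* Let the learner use at most $n$ examples, stopping it after $n$ on the null instance if necessary. In the null run, let $N_u$ count the requests to tasks owned by $u$, and let $t^*$ be the first task that the output fails.

Suppose that the coupling succeeds and $N_u\le D$. Then the two outputs coincide. If, moreover, the planted run succeeds and $t^*$ exists, then $u$ must own $t^*$. Therefore

$$\tfrac23\le0.2+E[N_u]/D+\Pr(u\text{ owns }t^*).$$

Averaging over $u$ gives $\frac23\le0.2+sn/(KD)+s/K$, and the claim follows. ∎

For the second lemma, consider a Boolean circuit of fan-in at most two with input set $U=\{0,1\}^m$. Its *wires* are its input bits and its gates, regarded as functions on $U$. A set $G$ of wires partitions $U$ into *cells* according to their values. The lemma extracts a short list of actual inputs from constraints that are only locally satisfiable.

**Lemma 2.** *For every $\eta\in(0,1)$ and integer $k\ge3$ there is an integer $\lambda=\lambda(\eta,k)$, independent of the circuit, with the following property. For every set $G$ of at most $\lambda$ wires, let $Q(G)\subseteq\Delta(U)$ be nonempty, compact and convex. Assume $Q(G')\subseteq Q(G)$ whenever $G\subseteq G'$.*

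*Then there are a set $W$ of at most $\lambda-k$ wires, a set $J\subseteq U$ of at most $2/\eta$ points in distinct cells of $W$, and positive weights $(w_u)_{u\in J}$ such that the following holds. For every $G$ with $|G|\le k$, writing $[u]$ for the cell of $W\cup G$ that contains $u$, some $q\in Q(W\cup G)$ satisfies:*

- *(i) each cell of $W$ has $q$-mass at most $\eta$ outside $\bigcup_{u\in J}[u]$;*
- *(ii) $\sum_{u\in J}|q([u])-w_u|\le\eta$.*

*Proof.* Put $\beta=\eta^2/20$ and $I=\lceil\beta^{-2}\rceil$. Define $l_{I+1}=0$, $l_i=2(k+l_{i+1})$ and $\lambda=k(I+1)+l_0$. Let

$$\|q\|_W^2=\sum_{C\text{ a cell of }W}q(C)^2,\qquad V(W,l)=\max_{|G|\le l}\ \min_{q\in Q(W\cup G)}\|q\|_W^2.$$

*Choosing $W$.* Start with $W_0=\emptyset$. If some $G$ with $|G|\le k$ has $V(W_i\cup G,l_{i+1})<V(W_i,l_i)-\beta^2$, put $W_{i+1}=W_i\cup G$. Since $V$ takes values in $[0,1]$, this stops at some $i\le I$. Set $W=W_i$ and $V_0=V(W,l_i)$. For $|G|\le l_i$, the sets

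$$Q^\circ(G)=\{q\in Q(W\cup G):\|q\|_W^2\le V_0\}$$

are nonempty, convex and decreasing in $G$.

By the stopping rule, each $G$ with $|G|\le k$ has a superset $G^+$ of size at most $k+l_{i+1}=l_i/2$ such that

$$V_0-\beta^2\le\|q\|_{W\cup G}^2\le\|q\|_W^2\le V_0\qquad\text{for all }q\in Q^\circ(G^+). \tag{7}$$

This has two consequences.

(A) Any $q,q'\in Q^\circ(G^+)$ differ by at most $2\beta$ on each cell of $W\cup G$. Indeed, their midpoint also satisfies (7), so the parallelogram identity gives $\|q-q'\|^2_{W\cup G}\le4\beta^2$.

(B) Let $q\in Q^\circ(G^+)$, let $C$ be a cell of $W$, and let $C'$ be its heaviest subcell in $W\cup G$. Then $q(C\setminus C')\le\beta$. Indeed, splitting $C$ lowers the squared norm by at least $q(C)^2-q(C)q(C')\ge q(C\setminus C')^2$.

*Choosing $J$.* Fix $q_0\in Q^\circ(\emptyset^+)$, and call a cell $C$ of $W$ *heavy* if $q_0(C)>\eta/2$. Note that $\eta/2\ge10\beta$. For each $G$ with $|G|\le k$, choose $q_G\in Q^\circ(G^+\cup\emptyset^+)$. For heavy $C$, let $C(G)$ be its heaviest subcell under $q_G$. By (A) and (B),

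$$|q_G(C(G))-q_0(C)|\le3\beta. \tag{8}$$

By (A), every $q\in Q^\circ(G^+)$ gives $C(G)$ mass greater than $5\beta$. By (B), it therefore gives $C\setminus C(G)$ mass at most $\beta$.

For $g\in G$, apply these facts to some $q\in Q^\circ(G^+\cup\{g\}^+)$. They show that $C(G)$ meets $C(\{g\})$, and hence is contained in it.

Let $\sigma(g)$ be the value of wire $g$ on $C(\{g\})$. Take $G$ to consist of a gate and the wires that feed it. All of these have their $\sigma$-values on the nonempty set $C(G)$, so $\sigma$ respects that gate. Consequently, $\sigma$ lists the wire values of an actual input $u_C\in U$. This input lies in $C(G)$ for every $G$.

Let $J=\{u_C:C\text{ heavy}\}$ and $w_{u_C}=q_0(C)$, and take $q=q_G$. Property (i) follows from (B) for heavy cells. For the other cells, $q_G(C)\le\eta/2+2\beta\le\eta$. Property (ii) follows from (8), since $(2/\eta)\cdot3\beta\le\eta$. ∎

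### Proof to Theorem 2

#### Constants

Decreasing $\gamma$ preserves the hypothesis, so assume $\gamma<1$. Put

$$\eta=\frac{\gamma}{s+3},\qquad m=\sum_{j=0}^s\lceil2/\eta\rceil^j,\qquad L=s^2+1.$$

For $j=m,m-1,\dots,1$, define

$$k_j=3+m\lceil2/\eta\rceil L+\sum_{i>j}\lambda_i,\qquad\lambda_j=\lambda(\eta,k_j).$$

Let $\Lambda=\sum_j\lambda_j$. Now choose an integer $g$ with $g/(gs+2\Lambda)\ge1/s-\delta$, and then an integer $N\ge msL^2g/\eta$. Finally, fix a prime $p\ge|\mathcal Y|/\eta$ and identify $\mathcal Y$ with a subset of $\mathbb F_p$. None of these choices depends on $d$ or $T$.

#### The class

Let $\mathbb F$ be a large field of characteristic two, with distinct elements $\theta_1,\dots,\theta_N$. The set $U$ of candidates consists of the polynomials over $\mathbb F$ of degree less than $g$. Thus $K=|\mathbb F|^g$. Put

$$A_i(u)=\{u'\in U:u'(\theta_i)=u(\theta_i)\}.$$

A candidate $u'\ne u$ lies in fewer than $g$ of the $N$ sets $A_i(u)$.

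Identify a polynomial with the bits of its coefficients. Take a circuit that evaluates it at every $\theta_i$ and compares each value with every field element. For large $\mathbb F$, this needs fewer than $|\mathbb F|^2$ wires. The indicator of each $A_i(u)$ is a wire, and we identify the set with that wire. For $B\subseteq U$, let

$$O(B)=\{A_i(u):u\in B,\ i\in[N]\}.$$

Hypotheses are indexed by pairs $(u,v)\in U\times\mathbb F_p^{D+4}$, where $D$ is chosen below. There are two kinds of inputs.

- Each function $x\in\mathcal Y^U$ is an input, with $h_{u,v}(x)=x(u)$.
- Each triple $(x,e,c)\in\mathcal Y^U\times\mathbb F_p^{D+4}\times\mathbb F_p$ is an input. On it, $h_{u,v}$ predicts $\langle e,v\rangle-c$ if this element belongs to $\mathcal Y$, and predicts $x(u)$ otherwise.

#### The tasks

Let $B$ be a set of at most $s$ candidates and $G$ a set of at most $\Lambda$ wires. An *item* for $(B,G)$ is a triple $(\mathrm{point},x,z)$ or $(\mathrm{cloud},x,z)$, where $z\in\mathcal Z$ and $x\in\mathcal Y^U$ is constant on the cells of $G\cup O(B)$. The number of items is bounded by a constant.

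Take a constant-size $\eta$-net, in total variation, of the distributions on these items. Each distribution $\pi$ in the net defines a task with owners $B$. To sample the task, draw an item from $\pi$ and return its label $z$ with the following input.

- A point item gives the input $x$.
- A cloud item gives $(x,e,c)$ with $e$ uniform. In the null instance, $c$ is independent and uniform.

The planted instance for $u$ first draws a uniform secret $v$. In the tasks owned by $u$, it uses $c=\langle e,v\rangle-y_*(z)$, where $y_*(z)$ minimizes $\ell(\cdot,z)$. Its other tasks are as in the null instance.

For an item $\xi$, define $\mathrm{cost}_B(u,\xi)=\ell_*(z)$ if $\xi$ is a cloud item and $u\in B$. Otherwise, define $\mathrm{cost}_B(u,\xi)=\ell(x(u),z)$. The target of the task is

$$\max_{u\in U}E_{\xi\sim\pi}\,\mathrm{cost}_B(u,\xi)+\eta.$$

There are $O(|\mathbb F|^{gs+2\Lambda})$ tasks. Choose $\mathbb F$ as large as this bound permits with $T$ tasks, and pad with fixed ownerless tasks of target $1$. Then $cT^{1/s-\delta}\le K\le T$ for a constant $c>0$. Choose $D$ maximal with $Kp^{D+4}\le2^d$. The class has dimension at most $d$, and $D=\Omega(d)$ when $d\ge C\log T$. It remains to check the conditions of Lemma 1.

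#### Conditions 1 and 3

In the planted instance, $h_{u,v}$ has risk exactly $E_\pi\mathrm{cost}_B(u,\xi)$ on a task owned by $u$. On any other task, it departs from $x(u)$ with probability at most $|\mathcal Y|/p\le\eta$. So it attains every target.

For Condition 3, draw in advance the vectors $e$ for the first $D$ requests to tasks owned by $u$. They are linearly dependent with probability at most $\sum_{i<D}p^{i-D-4}\le1/16$. When they are independent, the values $\langle e,v\rangle$ are independent and uniform. Each $c$ is then uniform given the past and the current item, exactly as in the null instance.

#### Condition 2

Suppose that $f$ passes all null tasks. We construct a rule that tolerates $s$ faults at accuracy $\varepsilon+\gamma$, contradicting $s(\varepsilon+\gamma)\le s$.

*Step 1: local weights.* Let $\varphi_f(x)$ be the law of $f(x,e,c)$ for uniform $(e,c)$. Define $\mathrm{loss}(\xi)$ to be $\ell'(f(x),z)$ for a point item and $\ell'(\varphi_f(x),z)$ for a cloud item. Since $f$ passes the tasks of the net, every distribution $\pi$ on the items of $(B,G)$ satisfies

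$$E_\pi\mathrm{loss}(\xi)\le\max_uE_\pi\mathrm{cost}_B(u,\xi)+\varepsilon+3\eta.$$

By the minimax theorem, some $q\in\Delta(U)$ satisfies

$$\mathrm{loss}(\xi)\le E_{u\sim q}\,\mathrm{cost}_B(u,\xi)+\varepsilon+3\eta\qquad\text{for all items }\xi\text{ of }(B,G). \tag{9}$$

Let $Q^B(G)$ be the set of all such $q$. These sets are nonempty, compact, convex and decreasing in $G$.

*Step 2: a tree of owner sets.* We process a list $B_1,B_2,\dots$, starting with $B_1=\emptyset$. To process $B_j$, apply Lemma 2 with parameters $(\eta,k_j)$ to

$$G\mapsto Q^{B_j}(W_1\cup\dots\cup W_{j-1}\cup G).$$

This gives $W_j$ and $J_j$. If $|B_j|<s$, append $B_j\cup\{u\}$ to the list for every $u\in J_j\setminus B_j$. The list has at most $m$ entries, so every wire set used has size at most $\Lambda$. Let $J^*=\bigcup_jJ_j$. This set contains every $B_j$.

*Step 3: separating the owners from other candidates.* For every $u\in J^*$ and $l\in[L]$, draw an independent uniform index $i\in[N]$ and put $A(u,l)=A_i(u)$. Let $G^*$ consist of all wires of all $W_j$, together with all $A(u,l)$. For each $j$ and $l$, define

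$$G_{j,l}=\bigcup_{i>j}W_i\ \cup\ \{A(u,l'):u\in J^*,\ l'\in[L],\ \text{and }u\notin B_j\text{ or }l'=l\}.$$

Then $|G_{j,l}|\le k_j$. Let $q_{j,l}$ be the distribution that Lemma 2 provides for it, chosen as a fixed function of $j$ and $G_{j,l}$. The wires of $G^*$ omitted from $W_1\cup\dots\cup W_j\cup G_{j,l}$ all belong to $O(B_j)$. Hence $q_{j,l}$ satisfies (9), with $B=B_j$, for every $x$ that is constant on the cells of $G^*$.

Put

$$E_{j,l}=\bigcup_{u\in B_j}\ \bigcup_{l'\ne l}A(u,l').$$

The indices defining this set are independent of $q_{j,l}$. So the expectation of $q_{j,l}(E_{j,l}\setminus B_j)$ is at most $sLg/N$. Summed over $j$ and $l$, this is at most $\eta$. We can therefore fix the indices so that

$$q_{j,l}(E_{j,l}\setminus B_j)\le\eta\qquad\text{for all }j,l. \tag{10}$$

*Step 4: choosing weights for a fault set.* We claim that, for every set $\Gamma$ of at most $s$ cells of $G^*$, there are $j$ and $l$ with

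$$q_{j,l}(C\setminus B_j)\le\eta\qquad\text{for all }C\in\Gamma. \tag{11}$$

Say that $u\in J^*$ *covers* a cell $C$ if $C\subseteq A(u,l)$ for all $l$. Call $B_j$ *admissible* if its members together cover at least $|B_j|$ cells of $\Gamma$. The empty set is admissible. Take an admissible $B_j$ of maximum size.

There are at most $s^2$ pairs $(C,u)\in\Gamma\times B_j$. Since $L>s^2$, we can choose $l$ so that no such pair has

$$\{l':C\subseteq A(u,l')\}=\{l\}.$$

Let $C\in\Gamma$. If $C\subseteq E_{j,l}$, then (10) gives (11). Otherwise $C$ is disjoint from $E_{j,l}$, which is a union of cells. By the choice of $l$, the cell $C$ is then disjoint from every $A(u,l')$ with $u\in B_j$. In particular, no member of $B_j$ covers $C$, so admissibility gives $|B_j|<s$.

Suppose that $q_{j,l}(C)>\eta$. By Lemma 2(i), $C$ lies in the cell $[u]$ of $W_j\cup G_{j,l}$ for some $u\in J_j$. Since $A(u,l)\in G_{j,l}$, we have $C\subseteq[u]\subseteq A(u,l)$, and therefore $u\notin B_j$. But then every $A(u,l')$ belongs to $G_{j,l}$, so $u$ covers $C$. Thus $B_j\cup\{u\}$ is on the list and is admissible, contradicting maximality. This proves (11).

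*Step 5: the rule.* The voters are the cells of $G^*$. A vote vector $\boldsymbol y$ is the same thing as a function $x\in\mathcal Y^U$ that is constant on those cells. Set $F(\boldsymbol y)=f(x)$ and $\varphi(\boldsymbol y)=\varphi_f(x)$.

Given $\Gamma$, take $j,l$ from (11), and give voter $C$ the weight $q_{j,l}(C)$. For point items, (9) is inequality (3) at accuracy $\varepsilon+3\eta$.

For cloud items, compare the right side of (9) with that of (4). A candidate in a cell outside $\Gamma$ costs at most $\ell(x(u),z)$. A candidate in a cell of $\Gamma$ costs $\ell_*(z)$, unless it is a non-owner. By (11), those non-owners have total mass at most $s\eta$. So (4) holds at accuracy $\varepsilon+(s+3)\eta=\varepsilon+\gamma$.

This contradiction establishes Condition 2. Lemma 1 now gives $n_\varepsilon(d,T)\ge KD/(3s)=\Omega(dT^{1/s-\delta})$. ∎

### Proof to Theorem 1

If $s(\varepsilon)$ is finite, continuity makes $s(\cdot)$ constant near $\varepsilon$. For small $\gamma$, apply Theorem 3 at accuracy $\varepsilon-5\gamma$, and apply Theorem 2 with arbitrarily small $\delta$. The assumption $T^2\le d\le T^{O(1)}$ absorbs the additive term and the logarithms.

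If $s(\varepsilon)=\infty$, continuity gives $s(\varepsilon-5\gamma)\to\infty$ as $\gamma\to0$. So Theorem 3 applies with every fixed $s$. ∎

### Proof to Theorem 4

In the impossibility arguments, $\varepsilon$ is small enough in terms of the losses alone, independently of the number of voters. Weights are *valid* if they satisfy (3). We write $\tau=1/\alpha-\varepsilon$.

**(a)** Let both $F$ and $\varphi$ round the empirical distribution of the votes, and use uniform weights. This tolerates $j$ faults at accuracy $j/r$, and $r$ is arbitrary.

**(b)** Let $F(\boldsymbol y)=y_1$, and let $\varphi$ copy a uniform voter among $2,\dots,r$. Put weight $1/2$ on voter $1$ and spread the rest uniformly. This tolerates $j$ faults at accuracy $j/(2r-2)$.

**(c)** The polyhedron $\operatorname{conv}\{\ell(y,\cdot)\}+\mathbb R_+^{\mathcal Z}$ has at least two vertices. Hence it has a bounded edge, with endpoints $\ell(y^0,\cdot)$ and $\ell(y^1,\cdot)$. This edge minimizes a linear functional $\mu$ with strictly positive coefficients. If a loss vector is at most $b+\varepsilon\mathbf 1$ for a point $b$ of the edge, minimality forces it to be within $O(\varepsilon)$ of $b$.

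Suppose that a rule tolerates one fault. Let the voters in $S$ vote $y^1$ and the others $y^0$. By (3), the value of $F$ confines $q(S)$ to an interval of length $O(\varepsilon)$, the same for all valid $q$. There are at most $|\mathcal Y|$ such intervals. Adding voters to $S$ one at a time shows that some voter $i$ has $q_i\ge1/(2|\mathcal Y|)$ for one valid $q$. Taking $S=\{i\}$ shows that $q_i\ge1/(4|\mathcal Y|)$ for all valid $q$.

Now let $\Gamma=\{i\}$ and let everyone vote $y^0$. Applying $\mu$ to (4) gives

$$q_i\,\mu\big(\ell(y^0,\cdot)-\ell_*\big)\le\varepsilon\mu(\mathbf 1).$$

This fails for small $\varepsilon$, because $\ell(y^0,\cdot)\ne\ell_*$.

**(d)** We show that $j\ge1$ faults can be tolerated for all $\varepsilon>0$ exactly when $\alpha\ge(4j+1)/(2j+1)$.

For sufficiency, use $r=4j+1$ voters with uniform weights, and let $F$ be plurality. It errs only if at least $2j+1$ voters err, which gives (3). If label $z$ has $k_z$ votes, let $\varphi$ give it probability at least

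$$\min\{1,(k_z-j)_+/(2j+1)\}.$$

These numbers sum to at most one, since $r-2j=2j+1$. If $w$ voters err, then $\varphi$ errs with probability at most $(w-j)_+/(2j+1)$. At least $(w-j)_+$ of those voters lie outside $\Gamma$, which gives (4).

For necessity, we may assume two classes, by restricting the votes to $\{0,1\}$ and replacing other outputs by $0$. Identify a vote vector with its set $S$ of ones, and $\varphi(S)$ with the probability of predicting $1$. For small $\varepsilon$ we have $\tau>(2j+1)/(4j+1)$. Every valid $q$ satisfies

$$F(S)=1\Rightarrow q(S)\ge\tau,\qquad F(S)=0\Rightarrow q(S)\le1-\tau.$$

Let $S$ be minimal with $F(S)=1$. Each $i\in S$ has $q_i\ge q(S)-1+\tau$, so

$$|S|\le\frac{q(S)}{q(S)-1+\tau}\le\frac{\tau}{2\tau-1}<2j+1.$$

Split $S$ into sets $S_1,S_2$ of size at most $j$. Apply (4) to the vote vector $S_2$ twice: with $\Gamma=S_2$ and $z=0$, and with $\Gamma=S_1$ and $z=1$. This gives

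$$\varphi(S_2)/\alpha\le\varepsilon,\qquad(1-\varphi(S_2))/\alpha\le1-\tau+\varepsilon.$$

Adding yields $2/\alpha\le1+3\varepsilon$, which is false for small $\varepsilon$.

**(e)** Suppose that a rule tolerates one fault, and take $\varepsilon$ small enough that $\tau>1/2$. Fix $k+1$ labels and call three of them special. Partition the voters into three groups, some possibly empty. Each group votes for all $k+1$ labels except its own special label. The output of $F$ misses one of the $k+1$ labels. By (3), that label is special, and its group has weight at least $\tau$ under every valid $q$.

If all voters had weight at most $1/2$ under some valid $q$, they could be split into three groups of weight at most $1/2$. So some voter $i$ has weight above $1/2$ under that $q$. The partition consisting of $\{i\}$, its complement and $\emptyset$ then shows that $q_i\ge\tau$ for every valid $q$.

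Take $\Gamma=\{i\}$ and let everyone vote for the same set $y$. Sum (4) over the $k$ labels of $y$ and one further label. This gives $1/\alpha\le1-\tau+(k+1)\varepsilon$, which is false for small $\varepsilon$.

**(f)** With $k$ voters, let both $F$ and $\varphi$ output a list containing all the votes. Putting all weight on a voter outside $\Gamma$ shows that this tolerates $k-1$ faults.

Suppose that a rule tolerates $k$ faults. Call a set of voters *significant* if some valid $q$ gives it weight above $\varepsilon$. By (3), the list $F$ contains every label chosen by a significant set. So there cannot be $k+1$ disjoint significant sets.

For $|\Gamma|\le k$, summing (4) over $k+1$ labels shows that the corresponding $q$ has weight at least $1/(k+1)-\varepsilon$ outside $\Gamma$. If every voter outside $\Gamma$ had weight at most $\varepsilon$, we could form $k+1$ disjoint sets with weights in $(\varepsilon,2\varepsilon]$. Hence some single voter outside $\Gamma$ is significant. Starting from $\Gamma=\emptyset$ and adding such voters produces $k+1$ significant singletons, a contradiction. ∎

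### Proof to Theorem 5

It suffices to treat two classes. Put $\tau=1/\alpha-3\varepsilon>1/2$, choose $0<\eta<\tau-1/2$, and let $r=2/\eta$. Fix a power of two $p=2^b$ such that

$$p>r^2,\qquad1-2r/p>\alpha(1/2+1/p+\varepsilon). \tag{12}$$

Hypotheses are indexed by the set $\Omega$ of all bit strings of a certain length. The inputs are the subsets $S\subseteq\Omega$, and $h_\omega(S)=\mathbf 1[\omega\in S]$.

#### Forcing a weighted majority

Consider a circuit on $\Omega$, counting only the input bits that it uses as wires. For every set $G$ of at most $\lambda(\eta,3b)$ wires, take a constant-size $\varepsilon$-net of the distributions on pairs $(S,z)$ with $S$ a union of cells of $G$. Each distribution in the net is an ownerless task, whose target is the largest error of any hypothesis on it. We call these the circuit's *guard tasks*. Their number is polynomial in the number of wires.

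**Claim.** *If $f$ passes the guard tasks, then there are $J\subseteq\Omega$ with $|J|\le r$ and positive weights $w$ such that every $S$ determined by at most $3b$ wires satisfies*

$$f(S)=\mathbf 1[w(J\cap S)>1/2]. \tag{13}$$

As in (9), the minimax theorem shows that the following set $Q(G)$ is nonempty. It consists of the distributions $q$ such that, for all unions $S$ of cells of $G$, we have $q(S)\ge\tau$ if $f(S)=1$ and $q(S)\le1-\tau$ if $f(S)=0$.

Apply Lemma 2 with $k=3b$ to the bits used by the circuit, setting the other bits of the points in $J$ to zero. For $S$ determined by $G$, take the resulting $q\in Q(W\cup G)$. Remove from $S$ its part outside $\bigcup_{u\in J}[u]$, one cell of $W$ at a time. Each removal changes the mass by at most $\eta$, and no intermediate set has mass in $(1-\tau,\tau)$. So the mass stays on the same side of that interval. It ends within $\eta$ of $w(J\cap S)$, which proves the claim.

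#### The class and the tasks

Let $C_0$ be a large constant, and let $K$ be the largest power of two not exceeding $T/(\log T)^{C_0}$. Put

$$D=\lfloor\min\{d,T\}/(\log T)^{C_0}\rfloor,\qquad U=\{0,1\}^{\log_2K}.$$

Choose $N=3p\log_2K$ linear maps $c_i:U\to\{0,1\}^b$ such that any two distinct candidates agree under at most $2N/p$ of them. Random maps work with positive probability, since Chernoff's bound gives failure probability at most $Ke^{-N/(3p)}<1$. Write $A_i(u)=c_i^{-1}(c_i(u))$.

Let $g=\lceil\log_2T\rceil$. Take a field $\mathbb F$ of characteristic two with $g^2\le|\mathbb F|<2g^2$, and a linear surjection $\psi:\mathbb F\to\{0,1\}^b$. An element of $\Omega$ is a tuple $(u,v_1,\dots,v_D)$, where $u\in U$ and each $v_j$ is a polynomial over $\mathbb F$ of degree less than $g$. For large $C_0$ and $T$, we have $|\Omega|\le2^d$.

Include the guard tasks of $D+1$ circuits, each of size polylogarithmic in $T$. Circuit $0$ computes all $c_i(u)$. Circuit $j\ge1$ computes these and also all $\psi(v_j(e))$ for $e\in\mathbb F$.

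Each candidate $u$ has a table $\zeta_u:[D]\times\mathbb F\to\{0,1\}^b$. Put

$$Z_u(j,e)=\{\omega\in\Omega:\psi(v_j(e))=\zeta_u(j,e)\}.$$

We regard subsets of $U$ as subsets of $\Omega$. For each $u$, and each set $S$ determined by a single map $c_{i'}$, add a *test* owned by $u$ with target $1/2+1/p$. To sample the test, draw $i,j,e$ uniformly and put $A=A_i(u)\setminus Z_u(j,e)$. Return $(S\cup A,0)$ or $(S\setminus A,1)$, each with probability $1/2$.

There are at most $KN2^p$ tests. For large $C_0$, the total number of tasks is at most $T$, and we pad as before.

In the null instance, all table entries are independent and uniform. The planted instance for $u$ draws uniform polynomials $v_j$ and replaces only $\zeta_u$, setting $\zeta_u(j,e)=\psi(v_j(e))$. We apply Lemma 1 with $s=1$.

#### Conditions 1 and 3

On a test, $h_\omega$ has error $\frac12+\frac12\Pr(\omega\in A)$. For the planted $\omega$, this probability is zero on its own tests and at most $2/p$ on the others. Every hypothesis meets the guard targets, so Condition 1 holds.

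Draw in advance the pairs $(j,e)$ for the first $D$ requests to the tests of $u$. Some index $j$ occurs at least $g$ times with probability at most $D/g!\le0.1$. Otherwise, the table entries consulted have the same joint law in both instances, because a random polynomial of degree less than $g$ has $g$-wise independent uniform values. This gives Condition 3.

#### Condition 2

Consider the event that, for all $u$, $j$ and all polynomials $v$ of degree less than $g$, the equality $\psi(v(e))=\zeta_u(j,e)$ holds for at most a $2/p$ fraction of $e\in\mathbb F$. By Chernoff's bound, it fails in the null instance with probability at most

$$KD|\mathbb F|^g\exp(-|\mathbb F|/(3p)),$$

which is below $0.1$ for large $T$. Assume this event, and let $f$ pass all guard tasks. Let $J_j$ be the set given by the Claim for circuit $j$. We regard $J_0$ as a subset of $U$.

Take a minimal subset $I\subseteq J_0$ of weight above $1/2$. It exists because $f(\Omega)=1$. Choose $u\in I$. Since $p>r^2$, some $c_{i'}$ is injective on $J_0$. The set $S=c_{i'}^{-1}(c_{i'}(I))$ then meets $J_0$ exactly in $I$. By (13) and the minimality of $I$,

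$$f(S\cup A_i(u))=1,\qquad f(S\setminus A_i(u))=0\qquad\text{for every }i.$$

For each $j$, the set $Z_u(j,e)$ misses $J_j$ for at least a $1-2r/p$ fraction of $e$. For these $e$, formula (13) for circuit $j$ shows that replacing $A_i(u)$ by $A_i(u)\setminus Z_u(j,e)$ changes neither value of $f$. Hence $f$ has error at least $1-2r/p$ on the test $(u,S)$, and it fails that test by (12).

Lemma 1 gives $n_\varepsilon(d,T)\ge KD/3$, which is the stated bound. ∎
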